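\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{Gradient Splitting by Differencing the Eligibility Trace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temporal difference learning with linear function approximation is not gradient descent, but Liu and Olshevsky showed that its mean update is, up to sign, a splitting of the gradient of an explicit convex quadratic. We give one short proof of their theorems for TD(0) and TD($\lambda$), starting from the definition of the algorithm. The idea is to move the temporal difference from the value estimate onto the eligibility trace, whose difference already has the coefficients of the quadratic. The proof uses no Bellman operator, no formula for the mean update in terms of the transition matrix, and no fixed point theorem. Since it relies only on invariance under time shifts, it also gives an exact splitting for every individual finite episode.
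\end{abstract}

\section{Introduction}

A basic task in reinforcement learning is to estimate the value function of a fixed policy from observed transitions. The standard method is temporal difference (TD) learning \citep{sutton1988}. With linear function approximation, its convergence was proved by \citet{tvr1997}, and finite-time bounds were given by \citet{bhandari2018}. Both analyses rest on a lower bound for the inner product between the mean update and the direction to the limit.

\citet{liu2021} computed this inner product exactly. Their main result is that the negative of the mean update is a ``gradient splitting'' of a combination of a squared weighted norm and squared Dirichlet seminorms. It builds on \citet{ollivier2018}, who showed that TD(0) is on average a gradient descent when the chain is reversible. The result has since been applied to distributed TD($\lambda$) \citep{tian2024}, unprojected TD(0) \citep{lee2026}, and average-reward TD \citep{tian2026}.

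The original proof treats TD(0) and TD($\lambda$) separately. For TD($\lambda$), it introduces the averaged Bellman operator, which is a double series in the transition matrix $P$. It then imports from \citet{tvr1997} a formula for the mean update in terms of this operator, together with the existence of a fixed point. Finally, it converts each Dirichlet seminorm into a matrix and matches the two sides. Recent work on Dirichlet forms and TD($\lambda$) likewise starts from an expansion of the mean update, in powers of $P$ \citep{lamperski2026} or in autocorrelation matrices \citep{sakha2026}.

In this paper, we prove both theorems at once, for every $\lambda\in[0,1]$, by working with the scalar estimation error along the trajectory. The argument consists of one identity for the eligibility trace and a chain of four equalities. It quotes no result about TD learning or Dirichlet forms, and the existence and uniqueness of the fixed point come out of the same computation.

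\section{Preliminaries}

This section contains only definitions. The setting is that of \citet{liu2021}.

\subsection{Markov Decision Processes}

Fix a stationary policy in a Markov decision process with finite state space $\mathcal S$, finite action space, rewards $r(s,a,s')$, and discount factor $\gamma\in(0,1)$. Let $P$ be the transition matrix of the states under this policy.

\begin{assumption}\label{ass:mc}
The matrix $P$ is irreducible and aperiodic.
\end{assumption}

Let $\pi$ be the stationary distribution, all of whose entries are positive. For $V:\mathcal S\to\mathbb R$ and $k\ge1$, the weighted norm and the $k$-step Dirichlet seminorm are given by
\[
\|V\|_D^2=\sum_{s}\pi_sV(s)^2,\qquad
\|V\|_{{\rm Dir},k}^2=\frac12\sum_{s,s'}\pi_sP^k(s,s')\bigl(V(s')-V(s)\bigr)^2 .
\]
We write $\|V\|_{\rm Dir}$ for $\|V\|_{{\rm Dir},1}$.

\subsection{Temporal Difference Learning and Linear Function Approximation}

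Each state $s$ has a feature vector $\phi(s)\in\mathbb R^K$, and the value function is approximated by $V_\theta(s)=\theta^T\phi(s)$.

\begin{assumption}\label{ass:features}
The features are linearly independent: $V_\theta=0$ only if $\theta=0$.
\end{assumption}

The customary normalization $\|\phi(s)\|_2\le1$ will not be needed. Along a trajectory of states $s_t$ and actions $a_t$, the temporal difference error is
\[
\delta_t(\theta)=r_{t+1}+\gamma V_\theta(s_{t+1})-V_\theta(s_t),
\qquad r_{t+1}=r(s_t,a_t,s_{t+1}).
\]
At time $t$, TD(0) moves $\theta$ in the direction $\delta_t(\theta)\phi(s_t)$.

\subsection{Eligibility traces}

For $\lambda\in[0,1]$, TD($\lambda$) moves in the direction $\delta_t(\theta)z_t$, where the steady-state eligibility trace is
\begin{equation}\label{eq:trace}
z_t=\sum_{k\ge0}(\gamma\lambda)^k\phi(s_{t-k})=\phi(s_t)+\gamma\lambda z_{t-1}.
\end{equation}
We take $0^0=1$, so that $\lambda=0$ gives TD(0). We also set
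\begin{equation}\label{eq:weights}
\kappa=\frac{1-\lambda}{1-\gamma\lambda},\qquad
c_k=(1-\lambda)\gamma(\gamma\lambda)^{k-1},\qquad\text{so that}\qquad
\sum_{k\ge1}c_k=\gamma\kappa<1 .
\end{equation}

\subsection{Markov Chain Observation Model}

Expectations are taken in steady state: the trajectory $(s_t,a_t)$ is stationary and indexed by all $t\in\mathbb Z$. The pair $(s_{-k},s_0)$ equals $(s,s')$ with probability $\pi_sP^k(s,s')$, so the definitions of the norms read
\begin{equation}\label{eq:norms}
\|V\|_D^2=E\bigl[V(s_0)^2\bigr],\qquad
\|V\|_{{\rm Dir},k}^2=\tfrac12E\bigl[(V(s_0)-V(s_{-k}))^2\bigr].
\end{equation}
The mean update is $\bar g_\lambda(\theta)=E[\delta_0(\theta)z_0]$. By the definition of $\delta_0$,
\begin{equation}\label{eq:B}
-\bar g_\lambda(\theta)=B\theta-b,\qquad
B=E\bigl[z_0(\phi(s_0)-\gamma\phi(s_1))^T\bigr],\qquad b=E[r_1z_0].
\end{equation}
All our series have uniformly bounded terms multiplied by summable weights, so they may be exchanged with expectations.

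\section{Our main result: a short proof of the splitting theorems}

We first recall the notion introduced by \citet{liu2021}.

\begin{definition}
Consider $f(\theta)=(\theta-a)^TA(\theta-a)$, with $A$ symmetric and positive semi-definite. The map $h(\theta)=B(\theta-a)$ is a gradient splitting of $f$ if $B+B^T=2A$.
\end{definition}

\subsection{Gradient splitting and quadratic forms}

To find the function whose gradient is split by an affine map, it is enough to evaluate one scalar quantity.

\begin{proposition}\label{prop:form}
Let $h(\theta)=B\theta-b$, where $x^TBx>0$ for all $x\ne0$. Then $h$ has a unique zero $a$, and $h$ is a gradient splitting of $f(\theta)=(\theta-a)^TB(\theta-a)$.
\end{proposition}

\begin{proof}
The kernel of $B$ is trivial, so $h(\theta)=B(\theta-a)$ with $a=B^{-1}b$. The symmetric matrix of the positive quadratic form $x^TBx$ is $A=(B+B^T)/2$.
\end{proof}

\subsection{Our contribution}

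The following are Theorems 1 and 2 of \citet{liu2021}.\footnote{Their Theorem 2 denotes the expected update by $E[z_t]$; as their proof makes clear, this stands for the steady-state mean of $\delta_tz_t$. They introduce $\theta^*$ and $\theta_\lambda^*$ as the limits of the algorithms, which are zeros of the mean updates \citep{tvr1997}. Since the zeros are unique, these are the same vectors as ours.} Our contribution is the proof.

\begin{theorem}\label{thm:zero}
Under Assumptions \ref{ass:mc} and \ref{ass:features}, the mean TD(0) update $\bar g_0$ has a unique zero $\theta^*$, and $-\bar g_0$ is a gradient splitting of
\[
f(\theta)=(1-\gamma)\|V_\theta-V_{\theta^*}\|_D^2+\gamma\|V_\theta-V_{\theta^*}\|_{\rm Dir}^2 .
\]
\end{theorem}

\begin{theorem}\label{thm:lambda}
Under Assumptions \ref{ass:mc} and \ref{ass:features}, for every $\lambda\in[0,1]$ the mean TD($\lambda$) update $\bar g_\lambda$ has a unique zero $\theta_\lambda^*$, and $-\bar g_\lambda$ is a gradient splitting of
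\[
f^{(\lambda)}(\theta)=(1-\gamma\kappa)\|V_\theta-V_{\theta_\lambda^*}\|_D^2
+(1-\lambda)\sum_{k\ge1}\lambda^{k-1}\gamma^k\|V_\theta-V_{\theta_\lambda^*}\|_{{\rm Dir},k}^2 .
\]
\end{theorem}

\begin{proof}[Proof of Theorems \ref{thm:zero} and \ref{thm:lambda}]
Fix $x\in\mathbb R^K$, and let $u_t=x^T\phi(s_t)=V_x(s_t)$ and $w_t=x^Tz_t$. By \eqref{eq:trace} and \eqref{eq:weights},
\begin{equation}\label{eq:diff}
w_t-\gamma w_{t-1}
=u_t-(1-\lambda)\gamma w_{t-1}
=(1-\gamma\kappa)u_t+\sum_{k\ge1}c_k(u_t-u_{t-k}).
\end{equation}
Therefore
\begin{align}
x^TBx&=E\bigl[w_0(u_0-\gamma u_1)\bigr]\notag\\
&=E\bigl[u_0(w_0-\gamma w_{-1})\bigr]\notag\\
&=(1-\gamma\kappa)E[u_0^2]+\sum_{k\ge1}c_k\,E\bigl[u_0(u_0-u_{-k})\bigr]\notag\\
&=(1-\gamma\kappa)\|V_x\|_D^2+\sum_{k\ge1}c_k\|V_x\|_{{\rm Dir},k}^2 .\label{eq:main}
\end{align}
The first equality is \eqref{eq:B}. The second is stationarity, in the form $E[w_0u_1]=E[w_{-1}u_0]$. The third is \eqref{eq:diff}. The fourth is \eqref{eq:norms}, because $u_0(u_0-u_{-k})$ differs from $\frac12(u_0-u_{-k})^2$ by $\frac12(u_0^2-u_{-k}^2)$, which has mean zero.

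For $x\ne0$, the first term of \eqref{eq:main} is positive and the others are nonnegative. Proposition \ref{prop:form} thus applies to $-\bar g_\lambda$, and \eqref{eq:main} with $x=\theta-\theta_\lambda^*$ identifies its quadratic as $f^{(\lambda)}$. This proves Theorem \ref{thm:lambda}, and Theorem \ref{thm:zero} is the case $\lambda=0$.
\end{proof}

Equation \eqref{eq:diff} explains the form of $f^{(\lambda)}$. \emph{Its coefficients are those of the differenced trace, and they are present on every trajectory before any expectation is taken.}

We next compare this with the shortest argument that we can assemble from earlier work. Let $\Phi$ be the matrix with rows $\phi(s)^T$, and let $D={\rm diag}(\pi)$. That argument combines
\[
B=\Phi^TD\Bigl(I-\sum_{k\ge1}c_kP^k\Bigr)\Phi
\qquad\text{and}\qquad
V^TD(I-P^k)V=\|V\|_{{\rm Dir},k}^2 ,
\]
as \citet{lamperski2026} does in the average-cost setting. It is short once both formulas are granted. However, the first has to be derived from the algorithm, by expanding the trace, expressing each lagged correlation through a power of $P$, and regrouping the series. This is the work that \citet{liu2021} import through Lemma 8 of \citet{tvr1997}. The second formula then turns the powers of $P$ back into averages along the trajectory. Our proof stays on the trajectory, so both conversions disappear. A single time shift takes the place of the first formula, and all that remains of the second is $E[u_0^2]=E[u_{-k}^2]$.

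The individual steps have precedents. The time shift is a summation by parts, of the kind that relates the forward and backward views of TD($\lambda$) \citep{sutton1988}. The differenced trace $z_t-\gamma z_{t-1}$ appears in \citet{osogami2020}, in a recursion for a least-squares TD matrix. Passing to scalar errors with a common distribution is the method of Lemma 3 of \citet{bhandari2018}, which concerns TD(0) and ends with the Cauchy--Schwarz inequality. Our fourth equality is the classical identity for the Dirichlet form \citep{diaconis1996}, applied to TD by \citet{ollivier2018}. For $\lambda=0$ our computation reduces to this identity, and we claim no improvement on it. The simplification is in the general theorem, which now costs only \eqref{eq:diff} and a time shift more than that special case.

\section{Consequences}

The finite-time bounds of \citet{liu2021} use the splitting theorems through the following identity, which our proof gives directly.

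\begin{corollary}\label{cor:identity}
Under Assumptions \ref{ass:mc} and \ref{ass:features}, $(\theta_\lambda^*-\theta)^T\bar g_\lambda(\theta)=f^{(\lambda)}(\theta)$ for all $\theta\in\mathbb R^K$.
\end{corollary}

\begin{proof}
With $x=\theta-\theta_\lambda^*$, the left-hand side is $x^TBx$. Now apply \eqref{eq:main}.
\end{proof}

\subsection{Gradient splitting on a single episode}

The computation \eqref{eq:main} needs only that expectation is linear and invariant under time shifts. Summation over all times has the same two properties. This gives a deterministic version of Theorem \ref{thm:lambda} for the update accumulated over one episode, with $\theta$ held fixed and the terminal state given value zero.

\begin{corollary}\label{cor:episode}
Let $\phi_0,\dots,\phi_{T-1}$ be any vectors that span $\mathbb R^K$, and let $r_1,\dots,r_T$ be any real numbers. Set $\phi_t=0$ for all other $t\in\mathbb Z$, and let $z_t=\sum_{k\ge0}(\gamma\lambda)^k\phi_{t-k}$. Then
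\[
\hat g(\theta)=\sum_{t=0}^{T-1}\bigl(r_{t+1}+\gamma\theta^T\phi_{t+1}-\theta^T\phi_t\bigr)z_t
\]
has a unique zero $\hat\theta$, and $-\hat g$ is a gradient splitting of
\[
\hat f(\theta)=(1-\gamma\kappa)\sum_{t\in\mathbb Z}e_t^2
+\frac12\sum_{k\ge1}c_k\sum_{t\in\mathbb Z}(e_t-e_{t-k})^2,
\qquad e_t=(\theta-\hat\theta)^T\phi_t .
\]
\end{corollary}

The proof is written out in the appendix. For $\lambda=0$, a related positivity statement for the empirical TD matrix was obtained by \citet{brellmann2023} using diagonal dominance. Corollary \ref{cor:episode} gives the symmetric part exactly, for every $\lambda$, with no assumption on how the data were generated.

\section{Conclusion}

We have derived the gradient splitting theorems for TD(0) and TD($\lambda$) from the recursion for the eligibility trace and invariance under time shifts. The same computation produces the fixed point, and it remains valid on a single episode.

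We have not revisited the finite-time analysis, in which $\theta$ changes at every step. It would be interesting to know whether applying \eqref{eq:diff} along the iterates can shorten the treatment of Markov noise there.

\begin{thebibliography}{99}

\bibitem[Bhandari et~al.(2018)]{bhandari2018}
Bhandari, J., Russo, D., and Singal, R. (2018).
A finite time analysis of temporal difference learning with linear function approximation.
In \emph{Conference on Learning Theory}. arXiv:1806.02450.

\bibitem[Brellmann et~al.(2023)]{brellmann2023}
Brellmann, D., Berthier, E., Filliat, D., and Frehse, G. (2023).
On double descent in reinforcement learning with LSTD and random features.
arXiv:2310.05518.

\bibitem[Diaconis and Saloff-Coste(1996)]{diaconis1996}
Diaconis, P. and Saloff-Coste, L. (1996).
Logarithmic Sobolev inequalities for finite Markov chains.
\emph{Annals of Applied Probability}, 6(3):695--750.

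\bibitem[Lamperski(2026)]{lamperski2026}
Lamperski, A. (2026).
Bounds on spectral gaps for non-reversible Markov chains with applications to temporal difference learning.
arXiv:2606.07839.

\bibitem[Lee and Orabona(2026)]{lee2026}
Lee, W.-C. and Orabona, F. (2026).
A single stepsize suffices for unprojected linear TD(0): Simultaneous robust and fast rates via Polyak--Ruppert averaging.
arXiv:2606.24981.

\bibitem[Liu and Olshevsky(2021)]{liu2021}
Liu, R. and Olshevsky, A. (2021).
Temporal difference learning as gradient splitting.
In \emph{International Conference on Machine Learning}. arXiv:2010.14657.

\bibitem[Ollivier(2018)]{ollivier2018}
Ollivier, Y. (2018).
Approximate temporal difference learning is a gradient descent for reversible policies.
arXiv:1805.00869.

\bibitem[Osogami(2020)]{osogami2020}
Osogami, T. (2020).
Uncorrected least-squares temporal difference with lambda-return.
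In \emph{AAAI Conference on Artificial Intelligence}. Supplementary material: arXiv:1911.06057.

\bibitem[Sakha et~al.(2026)]{sakha2026}
Sakha, M.~S., Kamalapurkar, R., and Meyn, S. (2026).
Stability and sensitivity analysis of relative temporal-difference learning: Extended version.
arXiv:2603.27874.

\bibitem[Sutton(1988)]{sutton1988}
Sutton, R.~S. (1988).
Learning to predict by the methods of temporal differences.
\emph{Machine Learning}, 3(1):9--44.

\bibitem[Tian et~al.(2024)]{tian2024}
Tian, H., Paschalidis, I.~Ch., and Olshevsky, A. (2024).
One-shot averaging for distributed TD($\lambda$) under Markov sampling.
arXiv:2403.08896.

\bibitem[Tian et~al.(2026)]{tian2026}
Tian, H., Chen, Z., Paschalidis, I.~Ch., and Olshevsky, A. (2026).
Bridging the gap between average and discounted TD learning.
arXiv:2605.02103.

\bibitem[Tsitsiklis and Van~Roy(1997)]{tvr1997}
Tsitsiklis, J.~N. and Van~Roy, B. (1997).
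An analysis of temporal-difference learning with function approximation.
\emph{IEEE Transactions on Automatic Control}, 42(5):674--690.

\end{thebibliography}

\appendix

\section{Proof of Corollary \ref{cor:episode}}

\begin{proof}
Write $-\hat g(\theta)=\hat B\theta-\hat b$, where $\hat B=\sum_{t=0}^{T-1}z_t(\phi_t-\gamma\phi_{t+1})^T$. This sum may be extended to all $t\in\mathbb Z$, since $z_t=0$ for $t<0$ and $\phi_t=\phi_{t+1}=0$ for $t\ge T$.

Fix $x\in\mathbb R^K$. The sequences $u_t=x^T\phi_t$ and $w_t=x^Tz_t$ satisfy \eqref{eq:diff}, which used only the definition of the trace. With $t$ ranging over $\mathbb Z$,
\begin{align*}
x^T\hat Bx&=\sum_tw_t(u_t-\gamma u_{t+1})\\
&=\sum_tu_t(w_t-\gamma w_{t-1})\\
&=(1-\gamma\kappa)\sum_tu_t^2+\sum_{k\ge1}c_k\sum_tu_t(u_t-u_{t-k})\\
&=(1-\gamma\kappa)\sum_tu_t^2+\frac12\sum_{k\ge1}c_k\sum_t(u_t-u_{t-k})^2 .
\end{align*}
The second equality shifts the index of summation, the third is \eqref{eq:diff}, and the fourth uses $\sum_tu_t^2=\sum_tu_{t-k}^2$. Each sum over $t$ has at most $2T$ nonzero terms, bounded uniformly in $k$, so the double series converge absolutely.

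Since the $\phi_t$ span $\mathbb R^K$, we have $\sum_tu_t^2>0$ for $x\ne0$. Proposition \ref{prop:form} therefore applies to $-\hat g$, and taking $x=\theta-\hat\theta$ identifies its quadratic as $\hat f$.
\end{proof}

\end{document}
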